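# Dark States, Restarts, and the Memory Cost of Approximate Quantum Uncoupled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conjugation game, Bob's dominant strategy is a pure state, the *target*, and Alice's best response is its transpose. Vlatakis-Gkaragkounis and Xiong proved that an autonomous finite-memory learner who receives copies of the target cannot converge exactly for every pure qubit target. They left approximate convergence open. We answer this question for qubit targets, a stationary Bob, a fixed number of copies per round, and guarantees that hold from every initial state of Alice's register. Her rule may be tuned to the accuracy or the horizon.

First, a memoryless rule can make the limiting error arbitrarily small on any five targets. With one copy per round, its error on the six Pauli eigenstates is at least $1/9$. Second, one classical bit makes the error arbitrarily small on all targets. Finally, the optimal regret over $N$ rounds is $\Theta(N^{2/3})$ for every fixed classical memory with at least three labels, and $\Theta(N^{1/2})$ for every fixed quantum memory of at least one qubit. Up to a logarithm, reaching an $\varepsilon$-Nash equilibrium takes order $\varepsilon^{-2}$ rounds in the first case and $\varepsilon^{-1}$ rounds in the second.

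## 1 Introduction

A learning rule is uncoupled if it does not use the opponent's payoffs [2]. Vlatakis-Gkaragkounis and Xiong [1] introduced a physical version of this model. A player holds a quantum register and updates it by a channel that also acts on copies of the opponent's strategy. In their conjugation games, Alice must turn a stream of copies of an unknown pure state $P$ into the strategy $P^\top$.

**Exact convergence.** Three results of [1] describe exact convergence for autonomous rules, which apply the same channel in every round. Memoryless rules fail on a family of four qubit targets. A finite classical memory handles any finite family. On the whole Bloch sphere, against a stationary Bob, every finite memory fails. The last barrier treats classical and quantum memory alike.

**Approximate convergence.** These barriers give no uniform lower bound on the error, and [1] lists approximate equilibria as open. The quantitative limit used there is the universal-NOT bound [3]: transposing a qubit from $n$ copies has average infidelity at least $1/(n+2)$. It yields regret $\Omega(\log N)$ over $N$ rounds, and $\Omega(1/\varepsilon)$ rounds to reach error $\varepsilon$, whatever the memory.

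> **Question:** Can a memory of fixed size bring Alice arbitrarily close to equilibrium in every qubit conjugation game? If so, how fast, and does it matter whether the memory is quantum?

### 1.1 Our contributions

Throughout, Bob plays a fixed pure qubit target and Alice receives $b$ copies of it per round. Her rule is autonomous, but it may depend on $N$ or $\varepsilon$. As in the mixing-time theorem of [1], guarantees must hold from every initial memory–strategy state. Our rate bounds use this convention; Remark 6.6 discusses a prescribed initial state.

| Alice's memory | Infimum of limiting error | Optimal regret | Rounds to error $\varepsilon$ |
|---|---|---|---|
| None | between $\frac{2}{(b+2)(b+5)}$ and $\frac{2}{b^2+3b+4}$ | $\Theta(N)$ | infinite for small $\varepsilon$ |
| One classical bit | $0$ | $\Omega(N^{2/3})$ | finite, $\Omega(\varepsilon^{-2})$ |
| $L\ge3$ classical labels | $0$ | $\Theta(N^{2/3})$ | $\widetilde\Theta(\varepsilon^{-2})$ |
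| At least one qubit | $0$ | $\Theta(N^{1/2})$ | $\widetilde\Theta(\varepsilon^{-1})$ |

*Table 1. Results for all pure qubit targets. The memory size and $b$ are fixed, and $\widetilde\Theta$ hides at most one factor of $\log(1/\varepsilon)$.*

**Without memory, the threshold is six games.** The four-game barrier of [1] has no approximate version, because any five targets can be learned to arbitrary accuracy without memory (Theorem 4.2). For $b=1$, six targets can force error $1/9$. On the whole sphere, the optimal memoryless error is $(2+o(1))/b^2$ as $b\to\infty$ (Theorem 4.3).

**One classical bit removes the error floor.** One bit suffices for every positive accuracy on the whole sphere (Theorem 5.3). The finite-memory barrier of [1] therefore cannot be strengthened to a positive error bound depending only on the memory size. With three labels we obtain regret $O(N^{2/3})$ (Theorem 5.2). The label does not store a guess of the target. It records which invertible distortion Alice has applied to her strategy.

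**One qubit beats every fixed classical memory.** Our main result is that no fixed number of classical labels improves the exponent $2/3$ (Theorem 6.2). This holds even though Alice's strategy qubit stays coherent between rounds. One memory qubit gives regret $O(\sqrt N)$ (Theorem 3.1), and no fixed quantum memory improves that exponent (Theorem 6.1).

### 1.2 Further related work, organization, and AI disclosure

**Further related work.** Our constructions use Hamiltonians that depend linearly on the incoming state. This is density matrix exponentiation [4], extended to maps such as the transpose by Wei et al. [5]. Their controlled evolution uses one control qubit, an external clock, and $O(1/\varepsilon)$ copies. It is the closest antecedent of our warm-up.

We also use weak-coupling collision models [6], dissipative preparation of dark states [7], and Zeno pinning [8]. Karasik and Wiseman [9] use finitely many labels to track a pure state under known dynamics, whereas our dynamics depend on an unknown target. With unrestricted classical memory, pure qubits can be learned with polylogarithmic regret [10].

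Finite-memory hypothesis testing goes back to Hellman and Cover [11]. Aaronson and Drucker [12] showed that a qubit escapes their bound for coins. The use of resolvents that are rational in the unknown parameter comes from [12, 13]. Our quantum lower bound uses the right logarithmic derivative (RLD) Fisher information, whose monotonicity limits coherence distillation [14] and qubit conversion [15].

**Organization.** Section 2 gives the model and Section 3 the one-qubit rule. Sections 4 and 5 treat memoryless rules and classical memory. Section 6 proves the rate lower bounds, and Section 7 concludes.

**Disclosure of AI use.** This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

## 2 Preliminaries

We write $X,Y,Z$ for the Pauli matrices, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\Phi^*$ for the adjoint of a channel. Stinespring's theorem gives the Schwarz inequality $\Phi^*(B)\Phi^*(B)^\dagger\preceq\Phi^*(BB^\dagger)$. Positive constants $c,C$ may change from line to line.

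**Conjugation games.** For a unit vector $\psi=(\psi_0,\psi_1)$, put
$$P=\psi\psi^\dagger,\qquad v=\bar\psi,\qquad v^\perp=(-\psi_1,\psi_0),\qquad Q=I-P^\top .$$
Then $P^\top=vv^\dagger$, and $Q$ projects onto $v^\perp$. The game with target $P$ has payoffs $\operatorname{Tr}[\rho\sigma^\top]$ for Alice and $\operatorname{Tr}[P\sigma]$ for Bob. The profile $(\rho,P)$ is an $\varepsilon$-Nash equilibrium exactly when $\operatorname{Tr}[Q\rho]\le\varepsilon$. Bob's rule of always playing $P$ is uncoupled, and so is any rule for Alice that does not depend on $P$.

**Definition 2.1 (Rules).** A rule consists of a register $\mathcal H$ of finite dimension $D$, an update channel $\mathcal A$ from $\mathcal H\otimes(\mathbb C^2)^{\otimes b}$ to $\mathcal H$, and a readout channel $R$ from $\mathcal H$ to a qubit.

The rule has *$L$ classical labels* if $\mathcal H=\mathbb C^L\otimes\mathbb C^2$, the readout traces out $\mathbb C^L$, and $\mathcal A$ has Kraus operators of the form $|k'\rangle\langle k|\otimes\mathsf K$. Here $\mathsf K$ acts jointly on the strategy and the copies. The rule is *memoryless* if $L=1$.

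**Definition 2.2 (Performance).** Let $F_P(\omega)=\mathcal A(\omega\otimes P^{\otimes b})$. From the initial state $\omega_0$, Alice's error in round $t$ is $f_t=\operatorname{Tr}[Q\,R(F_P^t\omega_0)]$.

- The *limiting error* on a family of targets is the supremum of $\limsup_t f_t$ over the family and all $\omega_0$.
- The *regret* is $\operatorname{Reg}_N=\sup_{P,\omega_0}\sum_{t<N}f_t$.
- The *settling time* $T(\varepsilon)$ is the least $T$ such that $f_t\le\varepsilon$ for all $t\ge T$, all $P$, and all $\omega_0$.

The best response earns $1$ in each round, so this is the usual external regret.

**Weak coupling.** All our rules come from the following standard construction [4, 5, 6].

**Lemma 2.3.** *Let $H_P$ be a Hermitian operator on $\mathcal H$ that depends real-linearly on $P$. Let $J_\alpha$ be finitely many jump operators on $\mathcal H$ that depend linearly on $\psi^{\otimes b}$. For $0<\theta\le1$ there is an update channel with*
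$$F_P^*=\mathrm{id}+\theta\mathcal L_P+O(\theta^2),\qquad 
\mathcal L_P(V)=i[H_P,V]+\sum_\alpha\Big(J_\alpha^\dagger VJ_\alpha-\tfrac12\{J_\alpha^\dagger J_\alpha,V\}\Big),$$
*uniformly in $P$.*

*Proof.* Let $\widehat H=\frac12\sum_{\sigma\in\{I,X,Y,Z\}}H_\sigma\otimes\sigma$ act on the register and the first copy. Choose operators $\widehat J_\alpha$ with $\widehat J_\alpha(x\otimes\psi^{\otimes b})=J_\alpha x\otimes|0\cdots0\rangle$. These operators do not depend on the target, and they generate a Lindblad semigroup of channels [16]. Run it for time $\theta$, discard the copies, and expand to first order. ∎

Lemma 2.3 allows $P^\top$ to appear in the Hamiltonian. The jump operators must be linear in $\psi^{\otimes b}$, so they cannot depend on $\bar\psi$.

## 3 Warm-Up: One Memory Qubit

Alice uses her memory qubit as a flag. A Hamiltonian raises the flag when her strategy is wrong, and a raised flag triggers a reset. The correct strategy with a lowered flag is a *dark state*: the generator leaves it unchanged.

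**Theorem 3.1.** *For $b=1$ and $0<\theta\le1$, some rule with one memory qubit satisfies $f_t\le5e^{-\theta t/5}+C\theta$ for all targets and initial states. Suitable choices of $\theta$ give $\operatorname{Reg}_N=O(\sqrt N)$ and $T(\varepsilon)=O(\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* Order the register as strategy $\otimes$ flag. Apply Lemma 2.3 with $H_P=(\operatorname{Tr}[P]I-P^\top)\otimes X$ and the four jumps $2^{-1/2}|x\rangle\langle y|\otimes|0\rangle\langle1|$, where $x,y\in\{0,1\}$. Put $E=|1\rangle\langle1|$ and
$$\Pi=I-P^\top\otimes|0\rangle\langle0|,\qquad V=Q\otimes G+\tfrac{13}4P^\top\otimes E,\qquad G=\begin{pmatrix}9/2&-i/2\\ i/2&17/4\end{pmatrix}.$$
Then $\Pi\preceq V\preceq5\Pi$. The jumps satisfy $\sum J^\dagger J=I\otimes E$ and $\sum J^\dagger VJ=\frac94I\otimes E$. Since
$$i[X,G]-\tfrac12\{E,G\}+\tfrac94E=-I,$$
we obtain $\mathcal L_P(V)=-\Pi$. Hence $F_P^*(V)\preceq(1-\theta/5)V+C\theta^2I$. Iterating and using $Q\otimes I\preceq V$ proves the bound on $f_t$. Take $\theta=N^{-1/2}$ for the regret and $\theta=c\varepsilon$ for the settling time. ∎

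The bound leaves a residual error $O(\theta)$, so it is consistent with the barrier of [1].

## 4 An Error Floor for Memoryless Rules

For a list of $2\times2$ operators $J_\alpha$ that are linear in $\psi^{\otimes b}$, define three vectors indexed by $\alpha$:
$$\ell_\alpha=(v^\perp)^\dagger J_\alpha v,\qquad p_\alpha=v^\dagger J_\alpha v^\perp,\qquad \Delta_\alpha=\operatorname{Tr}[J_\alpha(P^\top-Q)].$$
The *leak* $\ell$ takes the correct state to the wrong one. The *pump* $p$ does the reverse.

### 4.1 Any five targets can be learned

**Lemma 4.1 (Pinning).** *Suppose $\kappa=\|\ell\|^2+\|p\|^2$ is positive on a compact family of targets. For every $\delta>0$, some memoryless rule has limiting error at most $\delta+\max\|\ell\|^2/\kappa$ on that family.*

*Proof.* Use these jumps and $H_P=\Lambda P^\top$ in Lemma 2.3. Then $\mathcal L_P(Q)=\|\ell\|^2I-\kappa Q+B$, where $B$ is independent of $\Lambda$ and off-diagonal in the basis $(v,v^\perp)$. On off-diagonal matrices, the map $i[P^\top,\cdot]$ squares to $-\mathrm{id}$. So $V=Q+i[P^\top,B]/\Lambda$ satisfies
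$$F_P^*(V)=(1-\theta\kappa)V+\theta\|\ell\|^2I+O(\theta/\Lambda)+O_\Lambda(\theta^2).$$
Take $\Lambda$ large, then $\theta$ small, and iterate. ∎

**Theorem 4.2.** *For any five pure qubit targets and any $\varepsilon>0$, some memoryless rule with $b=1$ has limiting error at most $\varepsilon$ on them.*

*Proof.* We may assume that the targets are distinct.

**Step 1: a jump that does not leak.** Traceless matrices linear in $\psi$ form a space of dimension six. Hence some nonzero $J$ in this space has $\ell=0$ at all five targets.

Its pump $p=\psi^\top Jv^\perp$ is a cubic form in $\psi$. The map $J\mapsto p$ is onto the cubic forms, because constant traceless matrices give all quadratic forms. Its kernel thus has dimension two, and consists of the traceless parts of $y\psi^\top$ with $y\in\mathbb C^2$. A nonzero element of the kernel has $\ell=(v^\perp)^\dagger y$, which vanishes at only one target. So our $p$ is a nonzero cubic, and it vanishes on a set $\mathcal T$ of at most three of the targets.

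**Step 2: a weak jump for $\mathcal T$.** A Möbius transformation can send any three distinct points to any three distinct points. So some invertible $M$ satisfies $M\psi\propto v$ on $\mathcal T$. Choose $y$ with $y^\dagger v^\perp\ne0$ on $\mathcal T$, and put $J'=M\psi y^\dagger$. On $\mathcal T$, this jump has zero leak and nonzero pump.

For the list $(J,\delta J')$, we have $\kappa>0$ at all five targets. The ratio $\|\ell\|^2/\kappa$ is zero on $\mathcal T$ and $O(\delta^2)$ at the others. Apply Lemma 4.1. ∎

This covers the four games of [1]. Running the rule on each qubit and taking a union bound also covers their $4^n$ product targets.

### 4.2 Six targets and the whole sphere

**Theorem 4.3.** *Let $\varepsilon_b$ be the infimum of the limiting error of memoryless rules on all pure qubit targets. Then*
$$\frac2{(b+2)(b+5)}\le\varepsilon_b\le\frac2{b^2+3b+4}.$$
*The same lower bound holds for $\operatorname{Reg}_N/N$. For $b=1$, the limiting error is at least $1/9$ already on the six eigenstates of $X,Y,Z$.*

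*Proof.* **Step 1: averages over the sphere.** An operator $J_\alpha$ defines the functional $B\otimes\psi^{\otimes b}\mapsto\operatorname{Tr}[J_\alpha B]$, where $B$ is traceless. Let $g\in SU(2)$ act by $\psi\mapsto g\psi$ and $B\mapsto\bar gB\bar g^\dagger$. The domain of the functional is then the product of spin $1$ and spin $b/2$.

The numbers $p_\alpha,\Delta_\alpha,\ell_\alpha$ are its values on the highest-weight vector $\psi^{\otimes b}$ tensored with spin-one vectors of weights $1,0,-1$. These three vectors have squared norms $1,2,1$. The Clebsch–Gordan coefficients give the squared norms of their components:

| Total spin | $p$ | $\Delta$ | $\ell$ |
|---|---|---|---|
| $b/2+1$ | $1$ | $\frac4{b+2}$ | $\frac2{(b+1)(b+2)}$ |
| $b/2$ | $0$ | $\frac{2b}{b+2}$ | $\frac2{b+2}$ |
| $b/2-1$ (if $b\ge2$) | $0$ | $0$ | $\frac{b-1}{b+1}$ |

Choose jumps whose functionals form an orthonormal basis for the first row. Then $\|p\|^2=1$ and $\|\ell\|^2=2/((b+1)(b+2))$ at every target. Lemma 4.1 gives the upper bound.

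For an arbitrary list and a uniformly random target, Schur orthogonality gives
$$\mathbb E\big(\|p\|^2+\|\Delta\|^2\big)\le\tfrac12(b+1)(b+6)\,\mathbb E\|\ell\|^2. \tag{4.1}$$
The last column is positive, so $\mathbb E\|\ell\|^2=0$ only if every $J_\alpha$ is a scalar matrix at every target.

**Step 2: a fixed-point inequality.** Given a memoryless rule, let $J_\alpha$ be its Kraus operators with $\psi^{\otimes b}$ inserted. Let $\rho$ be a limit point of the time averages of $F_P^t(I/2)$, so that $F_P(\rho)=\rho$. After changing the phase of $v^\perp$, write $\rho=\begin{pmatrix}f&x\\x&e\end{pmatrix}$ in the basis $(v,v^\perp)$, with $x$ real and $f+e=1$. Direct expansion gives
$$0=\operatorname{Tr}F_P(\rho^2)-\operatorname{Tr}[\rho F_P(\rho)]=\|f\ell-ep-x\Delta\|^2-(ef-x^2)\|\ell-p\|^2 .$$
By the triangle and Cauchy–Schwarz inequalities, $\|f\ell-ep\|^2\le ef(\|\Delta\|^2+\|\ell-p\|^2)$. Equivalently,
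$$(f-e)\big(f\|\ell\|^2-e\|p\|^2\big)\le ef\|\Delta\|^2. \tag{4.2}$$

**Step 3: the floor.** Let $\varepsilon$ be the supremum of $e$ over all targets. The limiting error is at least $\varepsilon$. So is $\operatorname{Reg}_N/N$, since Alice may start at a fixed point. Assume $\varepsilon<1/2$, as otherwise we are done. Then (4.2) gives, at every target,
$$\|\ell\|^2\le\frac{\varepsilon}{1-2\varepsilon}\big(\|p\|^2+\|\Delta\|^2\big).$$
If $\mathbb E\|\ell\|^2=0$, then $F_P$ is the identity and $e=1/2$, a contradiction. So averaging and (4.1) give $2(1-2\varepsilon)\le(b+1)(b+6)\varepsilon$, which is the lower bound.

For $b=1$, the three squared norms are polynomials of degree at most three in the Bloch vector. Such polynomials have the same average on the sphere as on the six vertices of the octahedron. The argument therefore needs only these six targets. ∎

## 5 Classical Memory Removes the Error Floor

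### 5.1 Labels as distortions

Give label $k$ a real positive definite matrix $G_k$, with $G_0=I$, and set $M_k=G_k^{1/2}$. In label $k$, Alice aims to hold the distorted state $v_k=M_kv$. A jump from $k$ to $k'$ applies $M_{k'}M_k^{-1}$. It takes the intended state to the next intended state, whatever the target. Since it is not unitary, it can also give the wrong state a correct component. A Hamiltonian cancels the disturbance caused by waiting for a jump.

Formally, put
$$n_k=\|v_k\|^2,\qquad \Pi_k=I-\frac{v_kv_k^\dagger}{n_k},\qquad J_{kk'}=M_{k'}M_k^{-1},\qquad \Gamma_k=\sum_{k'\ne k}J_{kk'}^\dagger J_{kk'}.$$
Use $b=1$, with the Hamiltonian and jumps
$$H_P=\sum_k|k\rangle\langle k|\otimes\tfrac i2[\Gamma_k,M_kP^\top M_k],\qquad (M_k\psi)_y\,|k'\rangle\langle k|\otimes J_{kk'}\quad(k'\ne k,\ y=0,1).$$
Since $M_k$ is real, $\sum_y|(M_k\psi)_y|^2=n_k$.

In each round, Alice measures her label $k$, applies Lemma 2.3 with a step size $\theta_k$, and measures the label again. This rule has classical memory. For block-diagonal $V$, it satisfies
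$$(F_P^*V)_k=V_k+\theta_k(\mathcal L_PV)_k+O(\theta_k^2\|V\|). \tag{5.1}$$

**Lemma 5.1.** *Let $\Pi=\bigoplus_k\Pi_k$. Then $(\mathcal L_P\Pi)_k=-\kappa_k\Pi_k$, where*
$$\kappa_k=\sum_{k'\ne k}\frac{|\det(G_kv,G_{k'}v)|^2}{n_{k'}\det G_k}.$$

*Proof.* Since $M_kP^\top M_k=n_k(I-\Pi_k)$, the Hamiltonian and anticommutator terms add up to
$$\tfrac{n_k}2[[\Gamma_k,\Pi_k],\Pi_k]-\tfrac{n_k}2\{\Gamma_k,\Pi_k\}=-n_k\Pi_k\Gamma_k\Pi_k.$$
Also $\Pi_{k'}J_{kk'}=\Pi_{k'}J_{kk'}\Pi_k$, because $J_{kk'}v_k=v_{k'}$. Hence
$$(\mathcal L_P\Pi)_k=-n_k\sum_{k'\ne k}\Pi_kJ_{kk'}^\dagger(I-\Pi_{k'})J_{kk'}\Pi_k=-\sum_{k'\ne k}\frac{n_k}{n_{k'}}\|\Pi_kJ_{kk'}^\dagger v_{k'}\|^2\,\Pi_k.$$
Now use $n_k\|\Pi_ky\|^2=|\det(v_k,y)|^2$, together with $v_k=M_k^{-1}G_kv$ and $J_{kk'}^\dagger v_{k'}=M_k^{-1}G_{k'}v$. ∎

### 5.2 Convergence with three labels and with one bit

All nonzero labels use the same small step size $\theta_1\ge\theta_0$. Let $g_t$ be the expectation of $\Pi$ in round $t$, and let $\pi_t$ be the probability of a nonzero label. Each such label returns to $0$ at a rate bounded below, since $n_kJ_{k0}^\dagger J_{k0}\succeq cI$. By (5.1), $\pi_{t+1}\le(1-c\theta_1)\pi_t+C\theta_0$. Since $\Pi_0=Q$, we have
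$$f_t\le g_t+\pi_t,\qquad \pi_t\le e^{-c\theta_1t}+C\theta_0/\theta_1. \tag{5.2}$$

**Theorem 5.2 (Three labels).** *For $b=1$ and all small $\theta>0$, some rule with three classical labels satisfies $f_t\le2e^{-c\theta^2t}+C\theta$ for all targets and initial states. Suitable choices of $\theta$ give $\operatorname{Reg}_N=O(N^{2/3})$ and $T(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$.*

*Proof.* Take $G_1=2I+Z$ and $G_2=2I+X$. If some $\kappa_k$ vanished, then $v$, $G_1v$ and $G_2v$ would be parallel. This is impossible, because $X$ and $Z$ have no common eigenvector. By compactness, $\kappa_k\ge c$ at all targets. So (5.1) gives
$$g_{t+1}\le(1-c\theta_0)g_t+C(\theta_0^2+\theta_1^2\pi_t).$$
Set $\theta_1=\theta$ and $\theta_0=\theta^2$. By (5.2), the last term is at most $C\theta^3+C\theta^2e^{-c\theta t}$. Summing gives $g_t\le e^{-c\theta^2t}+C\theta$, and (5.2) bounds $f_t$. Take $\theta=cN^{-1/3}$ for the regret and $\theta=c\varepsilon$ for the settling time. ∎

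**Theorem 5.3 (One bit).** *For every $\varepsilon>0$, some rule with $b=1$ and two classical labels has $T(\varepsilon)<\infty$.*

*Proof.* Keep only $G_0=I$ and $G_1=2I+Z$, and put $x=|\psi_0\psi_1|^2$. Lemma 5.1 gives $\kappa_k\ge cx$. This degenerates only near $|0\rangle$ and $|1\rangle$, where copying Bob is almost correct.

We therefore add the jumps $\sqrt\delta\,|k\rangle\langle k|\otimes|\psi\rangle\langle y|$, which replace the strategy by Bob's copy. They add $\delta(\operatorname{Tr}[\Pi_kP]I-\Pi_k)$ to $(\mathcal L_P\Pi)_k$, and
$$\operatorname{Tr}[\Pi_kP]=|\det(v_k,\psi)|^2/n_k\le Cx.$$
By (5.2), $\pi_t\le C\theta_0/\theta_1$ after a time that does not depend on the target or the initial state. From then on,
$$g_{t+1}\le\big(1-c\theta_0(x+\delta)\big)g_t+C\theta_0(\delta x+\theta_1).$$
The contraction rate is at least $c\theta_0\delta$. So after a further uniform time,
$$f_t\le C(\delta+\theta_1/\delta+\theta_0/\theta_1).$$
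Take $\theta_1=\delta^2$, $\theta_0=\delta^3$, and $\delta$ small. ∎

## 6 Lower Bounds for Finite Memory

### 6.1 Overview and main ideas

Recall that the regret is a supremum over pure qubit targets and over initial states.

**Theorem 6.1 (Any finite memory).** *Every rule with register dimension $D$ has $\operatorname{Reg}_N\ge c_{D,b}\sqrt N$ for all $N\ge1$. The constant is positive, and $1/c_{D,b}$ is bounded by a polynomial in $D$ and $b$.*

**Theorem 6.2 (Classical memory).** *Every rule with $L$ classical labels has $\operatorname{Reg}_N\ge c_{L,b}N^{2/3}$ for all $N\ge1$, where $c_{L,b}>0$ depends only on $L$ and $b$.*

**Idea 1: restarts turn regret into steady-state error.** Randomize the register with probability $\nu=1/N$ in each round. The steady state then has error at most $\varepsilon=2\operatorname{Reg}_N/N$. We must show that $\nu=O(\varepsilon^2)$ in general, and that $\nu=O(\varepsilon^3)$ for classical memory.

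**Idea 2: small quantities have small derivatives at a typical target.** The steady state is a rational function of the target. Its degree is bounded, however small the transition probabilities are. This lets us differentiate estimates at the cost of a constant.

**Idea 3: classical memory repairs errors only through visible distortion.** Suppose the rule leaks probability $S$ per round. Its errors have mass $O(\varepsilon)$, and its distortions have mean square $O(\varepsilon)$. We show that it then removes errors at rate $O(\varepsilon\sqrt{\varepsilon S})$. Stationarity forces $S=O(\varepsilon^3)$, while the restarts force $S=\Omega(\nu)$.

### 6.2 The restarted rule at a typical target

Fix a rule, and define $\nu$ and $\varepsilon$ as in Idea 1. Write
$$\psi=\frac{(1,z)}{\sqrt{1+|z|^2}},\qquad z=x+iy,\qquad \bar\partial=\tfrac12(\partial_x+i\partial_y).$$
We use the column vectors $\mathbf e=(1,0)$ and $\mathbf h=(-z,1)$. Both are holomorphic in $z$, and $\mathbf h\mathbf h^\dagger=(1+|z|^2)Q$.

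**Lemma 6.3 (Restarts).** *The equation $\omega=(1-\nu)F_P(\omega)+\nu I/D$ has a unique solution, which is a positive definite state. Its entries are smooth rational functions of $(x,y)$, with numerators and denominators of degree at most $2bD^2$. For $|z|\le1/2$,*
$$\mathbf h^\dagger R(\omega)\mathbf h\le\tfrac54\varepsilon. \tag{6.1}$$

*Proof.* A channel has spectral radius one, so the unique solution is $\omega=\nu\sum_t(1-\nu)^tF_P^t(I/D)$. Multiplying the equation by $(1+|z|^2)^b$ and applying Cramer's rule gives the degree bound. Now split the series into blocks of $N$ rounds. The regret bound holds from every state, so it applies to each block. Hence
$$\operatorname{Tr}[QR(\omega)]\le\nu\operatorname{Reg}_N\sum_{j\ge0}e^{-j}\le\varepsilon.\qquad∎$$

**Lemma 6.4 (Typical targets).** *Let $q_1,\dots,q_M$ be complex rational functions of $(x,y)$ whose numerators and denominators have degree at most $n$, where $n\ge1$. At some point with $|z|\le1/2$, all of them are defined and $|\bar\partial q_j|\le64Mn^2|q_j|$ for every $j$.*

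*Proof.* Discard functions that vanish identically, and work in the square $|x|,|y|\le1/4$. Let $g$ be a numerator or a denominator. On all but finitely many horizontal lines, $g$ is a nonzero polynomial in $x$. There $\partial_xg/g=\sum_j(x-x_j)^{-1}$, where the sum runs over at most $n$ complex roots. Outside a set of length $2n\delta$ on the line, $g\ne0$ and $|\partial_xg/g|\le n/\delta$. The same holds on vertical lines.

The exceptional sets for all $2M$ polynomials have total area at most $4Mn\delta$. For $\delta=1/(32Mn)$, this is half the area of the square. At any other point, $|\bar\partial q_j/q_j|\le2n/\delta$. ∎

In the next two proofs, constants depend only on $b$ and the dimension. We may assume that $\varepsilon$ is below any fixed positive constant of this kind, since otherwise the theorems are immediate.

### 6.3 The bound for quantum memory

*Proof of Theorem 6.1.* Put $\rho=R(\omega)$. Apply Lemma 6.4 to the entries of $\omega$ and to $q=\mathbf h^\dagger\rho\,\mathbf e$, and work at the resulting point. Define the RLD and its Fisher information by
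$$\Lambda=\omega^{-1}\bar\partial\omega,\qquad \mathcal I=\operatorname{Tr}[\Lambda^\dagger\omega\Lambda]=\operatorname{Tr}[\Lambda^\dagger\bar\partial\omega].$$
Since $\|\bar\partial\omega\|_2\le C\|\omega\|_2\le C$, we have $\mathcal I\le C\|\Lambda\|_2$.

**Step 1: accuracy requires information.** By (6.1), $|q|\le\sqrt{5\varepsilon/4}$, so $|\bar\partial q|\le C\sqrt\varepsilon$. On the other hand,
$$\bar\partial q=\mathbf h^\dagger(\bar\partial\rho)\mathbf e-\mathbf e^\dagger\rho\,\mathbf e.$$
The state $\rho$ is within trace distance $\sqrt\varepsilon$ of $P^\top$, so $\mathbf e^\dagger\rho\,\mathbf e\ge4/5-\sqrt\varepsilon$. Put $B=R^*(\mathbf h\mathbf e^\dagger)$. For small $\varepsilon$,
$$\tfrac14\le|\mathbf h^\dagger(\bar\partial\rho)\mathbf e|^2=|\operatorname{Tr}[B^\dagger\omega\Lambda]|^2\le\operatorname{Tr}[\omega BB^\dagger]\,\mathcal I\le\tfrac54\varepsilon\,\mathcal I.$$
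The last step uses the Schwarz inequality and (6.1).

**Step 2: restarts limit information.** Let $\sigma=P^{\otimes b}$. Direct differentiation gives
$$\sigma\bar\partial\sigma=\bar\partial\sigma,\qquad \operatorname{Tr}\bar\partial\sigma=0,\qquad \|\bar\partial\sigma\|_2^2=b(1+|z|^2)^{-2}\le b.$$
Put $\tau=\omega\otimes\sigma$ and $\Xi=\Lambda\otimes I+I\otimes\bar\partial\sigma$. Then $\bar\partial\tau=\tau\Xi$ and $\operatorname{Tr}[\Xi^\dagger\tau\Xi]\le\mathcal I+b$.

Let $U=\mathcal A^*(\Lambda)$. Substitute $\omega=(1-\nu)\mathcal A(\tau)+\nu I/D$, apply the Schwarz inequality, and complete the square:
$$\begin{aligned}
\mathcal I&=2\operatorname{Re}\operatorname{Tr}[\Lambda^\dagger\bar\partial\omega]-\operatorname{Tr}[\omega\Lambda\Lambda^\dagger]\\
&\le(1-\nu)\big(2\operatorname{Re}\operatorname{Tr}[U^\dagger\tau\Xi]-\operatorname{Tr}[U^\dagger\tau U]\big)-\tfrac\nu D\|\Lambda\|_2^2\\
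&\le\mathcal I+b-\tfrac\nu D\|\Lambda\|_2^2 .
\end{aligned}$$
Thus $1/(5\varepsilon)\le\mathcal I\le C\sqrt{bD/\nu}$, which gives $\varepsilon\ge c\sqrt\nu$. All constants and thresholds came from Lemma 6.4 with $M=D^2+1$ and $n=O(bD^2)$, so the dependence on $D$ and $b$ is polynomial. ∎

### 6.4 The bound for classical memory

*Proof of Theorem 6.2.* The restarted rule also has $L$ classical labels, so $\omega=\bigoplus_k\omega_k$ with $\omega_k\succ0$. It needs at most $2^{b+2}$ Kraus operators for each ordered pair of labels. Inserting $\psi^{\otimes b}$ turns each of them into a $2\times2$ matrix $K$, which we call an *edge* $k\to k'$. Loops are allowed. Trace preservation and stationarity say that
$$\sum_{\text{edges from }k}K^\dagger K=I,\qquad \sum_{\text{edges into }k'}K\omega_kK^\dagger=\omega_{k'}. \tag{6.2}$$
Along an edge, unprimed label quantities belong to $k$ and primed ones to $k'$.

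**Step 1: coordinates and the choice of target.** For each label, let $(\xi,\zeta)$ be either $(\mathbf e,\mathbf h)$, called the standard order, or $(\mathbf h,\mathbf e)$. In either order, Cholesky factorization gives
$$\omega_k=s\,\phi\phi^\dagger+r\,\zeta\zeta^\dagger,\qquad \phi=\xi+u\zeta,\qquad s,r>0.$$
Put $W=\bar\partial u$. In the standard order, $\phi$ is parallel to $v$ when $u$ equals $u_*=\bar z/(1+|z|^2)$. Put $W_*=\bar\partial u_*=(1+|z|^2)^{-2}$.

Define the coefficients of an edge by
$$K\phi=a\phi'+\ell\zeta',\qquad K\zeta=p\phi'+d\zeta'.$$
For the moment, drop the factor $(1+|z|^2)^{-b/2}$ from $K$, so that $K$ is a holomorphic polynomial. Differentiating the two equations gives
$$\bar\partial a=pW,\qquad \bar\partial d=-pW',\qquad \bar\partial\ell=dW-aW'.$$

Apply Lemma 6.4 to $u$, $W$, $u-u_*$, $W-W_*$, $a$, $d$, $\ell$ and $\bar\partial\ell$, for all labels, edges and choices of order. The number and degrees of these rational functions are bounded in terms of $L$ and $b$. Fix the resulting point. There,
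$$|pW|\le C|a|,\qquad |pW'|\le C|d|,\qquad |dW-aW'|\le C|\ell|. \tag{6.3}$$
Differentiating $\ell$ a second time also gives
$$|d\,\bar\partial W-a\,\bar\partial W'-2pWW'|\le C|\ell|. \tag{6.4}$$
These inequalities are homogeneous in $K$, so we restore its normalization.

Finally, choose each label's order so that the first diagonal coefficient of $\omega_k$ is the larger one at this point. Then $s|u|^2+r\le s$. Hence $|u|\le1$, $r\le s$ and $|W|\le C$. The bases $(\phi,\zeta)$ are bounded and have determinant $\pm1$, so the norm of a vector is comparable to the norm of its coordinates.

**Step 2: distortion of a label.** Put $\eta=|\mathbf h^\dagger\phi|\le C$. By (6.1),
$$\sum_ks_k\eta_k^2\le\tfrac54\varepsilon. \tag{6.5}$$
For a label with $W\ne0$, define
$$m=\frac{\bar\partial W_*}{2W_*}-\frac{\bar\partial W}{2W},\qquad \chi=W\zeta+m\phi,\qquad w=\max\big\{\|\chi\|^2,\tfrac14\|\phi\|^2\big\}.$$
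Lemma 6.4 gives $|m|\le C$. Also $w\ge1/5$, because $\|\phi\|\|\zeta\|\ge1$. We claim that
$$|W-W_*|+|m|+|\phi^\dagger\chi|\le C\eta,\qquad\text{and}\qquad w=\|\chi\|^2\ \text{ unless }\ \eta\ge c. \tag{6.6}$$

All these quantities are bounded, so only small $\eta$ needs checking. In the nonstandard order, $\eta=|1+|z|^2-u\bar z|\ge3/4$. In the standard order, $\eta=(1+|z|^2)|u-u_*|$. Lemma 6.4 then makes both $W-W_*$ and $\bar\partial(W-W_*)$ of size $O(\eta)$. Since $W_*\ge16/25$, we get $m=O(\eta)$ and
$$\phi^\dagger\chi=W\phi^\dagger\mathbf h+m\|\phi\|^2=O(\eta).$$
Moreover, $\|\chi\|^2=(1+|z|^2)^{-3}+O(\eta)\ge\frac12-O(\eta)$, whereas $\|\phi\|^2=(1+|z|^2)^{-1}+O(\eta)$. This proves (6.6).

**Step 3: a gap separates the accurate labels.** Assign each label the noise-to-signal ratio
$$\lambda=\frac r{s|W|^2}\in(0,\infty].$$
Some label $k_0$ has $\operatorname{Tr}\omega_{k_0}\ge1/L$, and hence $s\ge c$. By (6.5), it has $\eta=O(\sqrt\varepsilon)$. For small $\varepsilon$ its order is standard, and the estimate on $W-W_*$ from Lemma 6.4 gives $|W|\ge1/2$. By (6.1), it also has $r\le5\varepsilon/4$. Thus $\lambda_{k_0}\le C_1\varepsilon$.

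Let $A>1$ be a constant to be fixed in Step 5. No constant denoted $C$ depends on $A$. Among the $L$ disjoint intervals
$$(A^{2j}C_1\varepsilon,\ A^{2j+2}C_1\varepsilon],\qquad 0\le j<L,$$
one contains no $\lambda_k$, since $\lambda_{k_0}$ lies in none of them. Let $\beta\le A^{2L}C_1\varepsilon$ be its geometric midpoint. Every label has either $\lambda\le\beta/A$ or $\lambda>A\beta$. Call the first kind *accurate*. The label $k_0$ is accurate, and every accurate label has $W\neq0$.

For an edge ending at an accurate label, put
$$\hat\ell=\ell/W',\qquad \hat d=d/W',\qquad \gamma=W\hat d.$$
By (6.3),
$$|\ell|\le C|\hat\ell|,\qquad |p|+|d|\le C|\hat d|,\qquad |a-\gamma|\le C|\hat\ell|. \tag{6.7}$$

**Step 4: trace preservation limits repair.** Fix an accurate label $k$. Call an edge from $k$ *inner* if it ends at an accurate label, and *outer* otherwise. Put
$$S_k=\sum_{\rm inner}|\hat\ell|^2,\qquad B_k=\sum_{\rm outer}\|K\phi\|^2,\qquad E_k=\sum_{\rm inner}|a||\hat\ell|(\eta+\eta').$$
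We claim that
$$w\le\sum_{\rm inner}w'|\gamma|^2+C(S_k+B_k+E_k). \tag{6.8}$$

On every edge from $k$,
$$K\chi=(pW+am)\phi'+(dW+m\ell)\zeta'.$$
So (6.3) gives $\|K\chi\|\le C\|K\phi\|$, which handles the outer edges.

On an inner edge, divide (6.4) by $2|W'|$ and replace $a$ by $\gamma$ using (6.7). This gives $pW=\gamma(m'-m)+O(|\hat\ell|)$. Hence
$$K\chi=\gamma\chi'+O(|\hat\ell|)\,\phi'+m\ell\,\zeta'.$$
When we square the norm, the cross terms with $\gamma\chi'$ carry the factors $\phi'^\dagger\chi'=O(\eta')$ and $m=O(\eta)$. Using $|\gamma|\le|a|+C|\hat\ell|$, we obtain
$$\|K\chi\|^2\le w'|\gamma|^2+C|a||\hat\ell|(\eta+\eta')+C|\hat\ell|^2.$$
By (6.2), $\|\chi\|^2=\sum\|K\chi\|^2$. This proves (6.8) when $w=\|\chi\|^2$.

Otherwise $w=\|\phi\|^2/4$, and $\eta\ge c$ by (6.6). On inner edges $K\phi=\gamma\phi'+O(|\hat\ell|)$, so
$$\tfrac14\|K\phi\|^2\le w'|\gamma|^2+C|a||\hat\ell|\,\eta+C|\hat\ell|^2.$$
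Summing with (6.2) proves (6.8) in this case too.

**Step 5: a balance of errors.** For an accurate label, let $\mu_k$ be the row vector with $\mu_k\phi=0$ and $\mu_k\zeta=1/W$. Define
$$V_k=\begin{cases}w_k\,\mu_k^\dagger\mu_k&\text{if $k$ is accurate},\\ \beta I&\text{otherwise},\end{cases}
\qquad
\delta_k=\sum_{\text{edges from }k}\operatorname{Tr}[V_{k'}K\omega_kK^\dagger]-\operatorname{Tr}[V_k\omega_k].$$
Stationarity gives $\sum_k\delta_k=0$. An edge into an accurate label contributes $w'(s|\hat\ell|^2+r|\hat d|^2)$ to the sum defining $\delta_k$.

Suppose first that $k$ is not accurate. By trace preservation,
$$\delta_k=\sum_{\substack{\text{edges from }k\\ k'\text{ accurate}}}\Big(w'\big(s|\hat\ell|^2+r|\hat d|^2\big)-\beta\operatorname{Tr}[K\omega_kK^\dagger]\Big).$$
Here $s|W|^2\le r/(A\beta)$. So (6.7) gives
$$\begin{aligned}
\beta\operatorname{Tr}[K\omega_kK^\dagger]&\le C\beta\big(s|a|^2+s|\ell|^2+r|p|^2+r|d|^2\big)\\
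&\le C(\beta+1/A)\big(s|\hat\ell|^2+r|\hat d|^2\big).
\end{aligned}$$
Since $w'\ge1/5$, we have $\delta_k\ge0$ once $C(\beta+1/A)\le1/5$.

Suppose next that $k$ is accurate. Then $r|\hat d|^2=s\lambda|\gamma|^2$ on inner edges, and $\operatorname{Tr}[V_k\omega_k]=s\lambda w$. By (6.8) and $\lambda\le\beta/A$,
$$\begin{aligned}
\frac{\delta_k}{s}&\ge\tfrac15S_k+\beta B_k+\lambda\Big(\sum_{\rm inner}w'|\gamma|^2-w\Big)\\
&\ge\big(\tfrac15-C\beta\big)S_k+\beta\big(1-\tfrac CA\big)B_k-C\beta E_k.
\end{aligned}$$

Now fix $A$ large, and then take $\varepsilon$ small, which makes $\beta$ small. Summing over all labels gives
$$S:=\sum_{k\text{ accurate}}s_kS_k\le C\beta\sum_{k\text{ accurate}}s_kE_k. \tag{6.9}$$

**Step 6: the leak is of order $\varepsilon^3$.** The two identities in (6.2) give
$$\sum_{\text{edges from }k}|a|^2\le C,\qquad \sum_{\text{edges into }k'}s|a|^2\le s'.$$
For the second bound, compare the coefficients of $\phi'\phi'^\dagger$ in the basis $(\phi',\zeta')$. Together with (6.5), these imply $\sum_{\rm edges}s|a|^2(\eta+\eta')^2\le C\varepsilon$. Applying Cauchy–Schwarz to (6.9) yields $S\le C\beta\sqrt{\varepsilon S}$. Therefore
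$$S\le C\beta^2\varepsilon\le CA^{4L}\varepsilon^3.$$

Finally, because of the restarts, the loops at $k_0$ satisfy $\sum K\phi\phi^\dagger K^\dagger\succeq\frac\nu{2L}\|\phi\|^2I$. Multiply by $\mu_{k_0}$ on the left and its adjoint on the right. Since $\|\mu_{k_0}\|\ge c$ and $s_{k_0}\ge c$, we get $S\ge c\nu$. Hence $\varepsilon\ge c_{L,b}\,\nu^{1/3}$, which is the theorem. ∎

### 6.5 Consequences for Nash convergence

**Corollary 6.5.** *For $0<\varepsilon<1/2$, every rule with $L$ classical labels has $T(\varepsilon)\ge c_{L,b}\,\varepsilon^{-2}$. Every rule of dimension $D$ has $T(\varepsilon)\ge c_{D,b}\,\varepsilon^{-1}$.*

*Proof.* Suppose $T=T(\varepsilon)$ is finite. It is at least one, since some target has $f_0\ge1/2$. Put $N=\lceil T/\varepsilon\rceil\le2T/\varepsilon$. Then $\operatorname{Reg}_N\le T+\varepsilon N\le2\varepsilon N$. Theorem 6.2 gives $N\ge c\varepsilon^{-3}$, and Theorem 6.1 gives $N\ge c\varepsilon^{-2}$. ∎

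The second bound also follows from [3]. Both bounds apply to two-player dynamics in which Bob retains his dominant strategy once he plays it, as assumed in [1], because we may start him at $P$.

**Remark 6.6 (A prescribed initial state).** Theorems 6.1 and 6.2 use the worst initial state. For classical memory, a weaker polynomial bound survives a prescribed start. Suppose a rule with $L$ labels, started from one fixed state, has total error at most $R_0$ over $N$ rounds for every target. Restart it in that state with probability $\nu=(\ln N)/N$ per round. From every initial state, the new rule satisfies
$$f_t\le(1-\nu)^t+\nu R_0+1/N.$$
Theorem 6.2 at horizon $\lceil C\nu^{-3/2}\rceil$ gives $\nu R_0+1/N\ge c\sqrt\nu$. Hence $R_0=\Omega(\sqrt{N/\log N})$.

## 7 Conclusion and Future Directions

For qubit conjugation games against a stationary opponent, the finite-memory barrier of [1] is specific to exact convergence, since one classical bit reaches every positive accuracy. The type of memory determines the rate. From worst-case initial states, the optimal regret exponent is $1$ without memory, $2/3$ with any fixed number $L\ge3$ of labels, and $1/2$ with any fixed positive number of memory qubits.

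**Two labels and prescribed starts.** We have not determined the exponent for exactly one bit. Our two-label rule is slow near the eigenvectors of $G_1$, where its pump vanishes. The optimal rates from a prescribed initial state are also open.

**Growing memory and larger registers.** The constant that our proof gives in Theorem 6.2 decays rapidly with $L$, because of the gap argument in Step 3. It would be interesting to know how quickly $L$ must grow with $N$ before classical memory matches one qubit. The same proof uses that a qubit has only one direction orthogonal to the correct state, and we leave the optimal rates for higher-dimensional targets open.

## References

[1] E.-V. Vlatakis-Gkaragkounis and P. Xiong. Stinespring's dilation, universal-NOT, and limitations of quantum uncoupled learning. arXiv:2611.27251, 2026.

[2] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93, 2003.

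[3] V. Bužek, M. Hillery, and R. F. Werner. Optimal manipulations with qubits: universal-NOT gate. *Physical Review A* 60, R2626, 1999.

[4] S. Lloyd, M. Mohseni, and P. Rebentrost. Quantum principal component analysis. *Nature Physics* 10, 2014.

[5] F. Wei, Z. Liu, G. Liu, Z. Han, X. Ma, D.-L. Deng, and Z. Liu. Realizing non-physical actions through Hermitian-preserving map exponentiation. arXiv:2308.07956, 2023.

[6] F. Ciccarello, S. Lorenzo, V. Giovannetti, and G. M. Palma. Quantum collision models: open system dynamics from repeated interactions. arXiv:2106.11974, 2021.

[7] B. Kraus, H. P. Büchler, S. Diehl, A. Kantian, A. Micheli, and P. Zoller. Preparation of entangled states by quantum Markov processes. *Physical Review A* 78, 042307, 2008.

[8] P. Facchi and S. Pascazio. Quantum Zeno subspaces. *Physical Review Letters* 89, 080401, 2002.

[9] R. I. Karasik and H. M. Wiseman. How many bits does it take to track an open quantum system? *Physical Review Letters* 106, 020406, 2011.

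[10] J. Lumbreras, M. Terekhov, and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.

[11] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.

[12] S. Aaronson and A. Drucker. Advice coins for classical and quantum computation. arXiv:1101.5355, 2011.

[13] S. Aaronson and J. Watrous. Closed timelike curves make quantum and classical computing equivalent. *Proceedings of the Royal Society A* 465, 2009.

[14] I. Marvian. Coherence distillation machines are impossible in quantum thermodynamics. arXiv:1805.01989, 2018.

[15] S. Kazi and I. Marvian. Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests. arXiv:2609.17311, 2026.

[16] G. Lindblad. On the generators of quantum dynamical semigroups. *Communications in Mathematical Physics* 48, 1976.
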